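\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hw}{\widehat{\bw}}
\newcommand{\ow}{\overline{\bw}}
\newcommand{\norm}[1]{\|#1\|}
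\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Err}{Err}

\title{RESIST Without Mixing Matrices:\\ A Short Proof of Geometric Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Decentralized \emph{empirical risk minimization} (ERM) relies on messages between neighboring nodes, and a \emph{man-in-the-middle} (MITM) adversary can rewrite some of them in every round. The RESIST algorithm of Fang, Dixit, Bajwa, and G\"urb\"uzbalaban defends against this with $J-1$ rounds of trimmed averaging before each gradient step. Its main guarantee is geometric convergence, for smooth strongly convex losses, to an explicit neighborhood of the minimizer. The known proof uses a stochastic-matrix representation of trimming, ergodicity of matrix products, and eigenvalue perturbation for a recursion in $2d+1$ errors, where $d$ is the model dimension. This paper gives a short proof that needs none of these. It tracks two numbers: the width of the box spanned by the local models, and the distance from one point of that box to the minimizer. A counting argument contracts the first, gradient descent contracts the second, and adding the two inequalities gives the theorem. All of the original bounds follow with their stated constants. The proof also makes the stepsize condition explicit and applies as soon as $J$ is at least the number of nodes.
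\end{abstract}

\section{Introduction}\label{sec:intro}
Many machine learning models are trained by \emph{empirical risk minimization} (ERM). When the data are spread over a network with no server, each node knows only its own share of the objective and must learn about the rest from its neighbors. This exposes training to \emph{man-in-the-middle} (MITM) attacks, in which the nodes are honest but a changing set of links delivers arbitrary messages.

\citet{resist} introduced RESIST for this setting. It alternates several rounds of the \emph{coordinate-wise trimmed mean} (CWTM) with one local gradient step. Their main result says that, under strong convexity, the local models converge geometrically to a neighborhood of the ERM solution, and to the solution itself when the local objectives coincide. It is stated on two time scales, as Theorems~5.5 and~5.8 of the journal version, whose numbering we follow. The purpose of this paper is to prove both statements by elementary means.

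\subsection{Relation to prior works}
Trimmed averaging on directed graphs has been analyzed in two ways. The first, due to \citet{vaidya}, rewrites each round as multiplication by a stochastic matrix with sufficiently many large entries, and then applies coefficients of ergodicity. It was carried over to faulty links by \citet{tseng} and underlies the analysis of BRIDGE \citep{bridge}. \citet{resist} also take this route. They then couple $2d+1$ error sequences and bound the spectral radius of the coupling by perturbation theory. Their argument runs through their Secs.~3--5 and Appendices~A--E, and we know of no other proof of their theorem.

The second way works directly with the values and shows that the sets of nodes near the two extremes must shrink \citep{vtl,leblanc}. Lemma~\ref{lem:mix} below is the argument of \citet{leblanc} adapted to corrupted links, combined with an edge-deletion step found in \citet[Lemma~2]{tseng}. We claim no novelty for either idea. In learning, coordinate-wise diameters were used by \citet{jungle} to study the trimmed mean under all-to-all communication. \citet{redgraf} obtain geometric rates against Byzantine nodes from a contraction property of the filter. Their theorem ties the contraction factor to the condition number, and it does not yield the result considered here.

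From \citet{resist} we keep the weighted average of the local models, which appears in their statement, and the splitting of its update into a gradient step and two errors. Our weights are a variant of the absolute probability sequences of \citet{kolmogorov} and \citet{blackwell}, which \citet{zhu} used in resilient optimization. Adding a multiple of the disagreement to the optimization error is a standard Lyapunov device. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{\citet{resist}} & \textbf{This work}\\
\hline\hline
Effect of trimming & mixing matrices, scrambling products & counting low and high nodes\\
\hline
Averaging weights & limits of infinite matrix products & any solution of one identity\\
\hline
Coupled errors & $2d+1$ & $2$\\
\hline
Geometric rate & eigenvalue perturbation, adapted norm & sum of two inequalities\\
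\hline
Between gradient steps & norms of partial matrix products & models stay in a box\\
\hline
Condition on $J$ & exponential in the number of filtered graphs & $J\ge$ number of nodes\\
\hline
\end{tabular}
\caption{The two proofs of geometric convergence for RESIST.}
\label{tab}
\end{table}

\subsection{Our contributions}
The simplification rests on one observation. In the original proof, the mixing matrices serve both to contract the disagreement and to define the averaged iterate, and these two tasks can be separated. The contraction is needed only for the values that the nodes actually hold, where it follows by counting. The averaged iterate needs only weights under which mixing preserves the average, with no lower bound on any weight. So no mixing matrix has to be constructed or estimated.

This leads to Theorem~\ref{thm:main}, whose proof consists of two lemmas and a scalar recursion. Its only outside ingredient is a textbook inequality for strongly convex functions. Corollary~\ref{cor:orig} then recovers the original statements with their rates and constants. Theorem~\ref{thm:main} is somewhat stronger than they are: it requires only that $J$ be at least the number of nodes, its stepsize condition is explicit, and its first part does not assume bounded iterates. We do not revisit the nonconvex or statistical results of \citet{resist}.

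\subsection{Notation}
Vectors are columns, $\bone$ is the all-ones vector, and $\norm{\cdot}$ and $\norm{\cdot}_F$ are the Euclidean and Frobenius norms. We write $[\bw]_k$ for the $k$-th entry of a vector, $[\bW]_k$ for the $k$-th column of a matrix, and $\nabla_k$ for the $k$-th partial derivative. Inequalities between vectors are entrywise.

\subsection{Organization}
Sec.~\ref{sec:problem} sets up the problem. Sec.~\ref{sec:alg} recalls RESIST and states the contraction lemma, and Sec.~\ref{sec:prelim} states the two one-step inequalities. Sec.~\ref{sec:conv} contains the convergence results, and Sec.~\ref{sec:concl} concludes. Proofs not given in the text are in Appendices~\ref{app:mix}--\ref{app:conv}.

\section{Problem Formulation}\label{sec:problem}
\subsection{System model}
The network is a directed graph without self-loops on the nodes $1,\dots,M$, where $M\ge2$. The in-neighbors of node $j$ form the set $\cN_j$. Node $j$ holds a local empirical risk $f_j:\R^d\to\R$, and the common goal is to minimize $f:=\frac1M\sum_j f_j$.

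\begin{assum}\label{as:f}
Every $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assum}

Let $\bw^*$ and $\bw_j^*$ be the minimizers of $f$ and $f_j$, and put $\Delta:=\sum_j\norm{\bw^*-\bw_j^*}$.

\subsection{Man-in-the-middle attack model}
Communication is synchronous. In each round and at each node, the adversary may replace the messages on at most $b$ incoming links by arbitrary vectors. It may choose new links in every round, with full knowledge of the system. All results below hold for every run, that is, for every initialization and every such attack.

\section{The RESIST Algorithm and Its Consensus Step}\label{sec:alg}
At time $t$, node $j$ holds a model $\bw_j(t)\in\R^d$. These models are the rows of $\bW(t)\in\R^{M\times d}$. \emph{Block} $s$ consists of the times $sJ,\dots,sJ+J-1$. Its first $J-1$ updates are CWTM rounds: in each coordinate, node $j$ discards the $b$ largest and $b$ smallest values that it receives, and takes the mean of its own value and the $|\cN_j|-2b$ survivors. The last update is a gradient step with stepsize $h>0$:
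\begin{equation}\label{eq:grad}
\bw_j(sJ+J)=\bw_j(sJ+J-1)-h\nabla f_j(\by_j(s)).
\end{equation}
Algorithm~1 of \citet{resist} takes $\by_j(s)=\bw_j(sJ+J-1)$, while the recursion analyzed in their Sec.~4 takes $\by_j(s)=\bw_j(sJ)$. We allow either choice.

\subsection{Graph connectivity assumption}
A \emph{filtered graph} is obtained by deleting exactly $2b$ incoming edges at every node. A \emph{source node} is one from which all other nodes can be reached.

\begin{assum}\label{as:graph}
Every node has at least $2b$ in-neighbors, and every filtered graph has a source node.
\end{assum}

The degree condition makes CWTM well defined. Assumption~3.3 of \citet{resist} asks for at least two source nodes, but one is enough here.

\subsection{Geometric contraction along coordinates}
Define
\[
\alpha:=\frac1{M-2b+1},\qquad
\lambda:=\Big(1-\tfrac12\alpha^{M-1}\Big)^{\lfloor (J-1)/(M-1)\rfloor},
\]
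and note that $\lambda<1$ whenever $J\ge M$.

\begin{lemm}\label{lem:mix}
Let Assumption~\ref{as:graph} hold. Fix a coordinate, and consider the smallest interval containing the values of all nodes in that coordinate.
\begin{itemize}
\item[(a)] After a CWTM round, all values still lie in this interval.
\item[(b)] Any $M-1$ consecutive CWTM rounds multiply the length of the interval by at most $1-\frac12\alpha^{M-1}$.
\end{itemize}
In particular, the $J-1$ rounds of a block multiply the length by at most $\lambda$.
\end{lemm}

The proof is in Appendix~\ref{app:mix}. This lemma is all that we use about the graph, the adversary, and the trimming rule.

\section{Preliminaries for the Convergence Guarantees}\label{sec:prelim}
Let $\cB(s)$ be the smallest axis-parallel box containing $\bw_1(sJ),\dots,\bw_M(sJ)$. Write $r_k(s)$ for the length of its $k$-th side, and let $r(s):=\max_k r_k(s)$. This width is the first of our two errors. The second is measured at a weighted average of the models.

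\begin{defi}\label{def:weights}
Probability vectors $\bc_k(s)\in\R^M$, for $1\le k\le d$ and $s\ge0$, are \emph{compatible} with the run if
\begin{equation}\label{eq:compat}
\bc_k(s)^T[\bW(sJ)]_k=\bc_k(s+1)^T[\bW(sJ+J-1)]_k\qquad\text{for all }k,s.
\end{equation}
Given such weights, define $\hw(t)\in\R^d$ for $t$ in block $s$ by $[\hw(t)]_k:=\bc_k(s)^T[\bW(t)]_k$, and put
\[
e(s):=\norm{\hw(sJ)-\bw^*},\qquad
C_0:=\sup_{s\ge0}\sum_{k=1}^d\Big|\nabla_kf(\hw(sJ))-\sum_{j=1}^M[\bc_k(s+1)]_j\nabla_kf_j(\hw(sJ))\Big|.
\]
\end{defi}

Compatible weights always exist. By Lemma~\ref{lem:mix}(a), the right side of \eqref{eq:compat} lies in the $k$-th side of $\cB(s)$, so for any $\bc_k(s+1)$ some probability vector $\bc_k(s)$ solves the equation. Solve backward from a finite horizon, and let the horizon grow along a diagonal subsequence, using compactness of the simplex. From now on, we fix \emph{any} compatible weights.

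\begin{rema}\label{rem:weights}
The weights in the statements of \citet{resist} are defined by $\bone\bc_k(s)^T=\cdots\bQ_k(s+1)\bQ_k(s)$, for certain row-stochastic matrices with $\bQ_k(s)[\bW(sJ)]_k=[\bW(sJ+J-1)]_k$. This definition gives $\bc_k(s)^T=\bc_k(s+1)^T\bQ_k(s)$, and hence \eqref{eq:compat}. Their averaged iterate and their constant $C_0$ are therefore one instance of Definition~\ref{def:weights}. The matrices play no part in our proofs.
\end{rema}

Let $\ow(t):=\frac1M\sum_j\bw_j(t)$. A box is closed under coordinate-wise averaging, so Lemma~\ref{lem:mix}(a) gives
\begin{equation}\label{eq:box}
\bw_j(t),\ \ow(t),\ \hw(t)\in\cB(s)\quad\text{for all $j$ and all $t$ in block $s$},\qquad \diam\cB(s)\le\sqrt d\,r(s).
\end{equation}

\begin{lemm}\label{lem:step}
Let Assumptions~\ref{as:f} and~\ref{as:graph} hold, let $h\le2/(\mu+L)$, and put $\Gamma(s):=\max_j\norm{\nabla f_j(\by_j(s))}$. Then
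\begin{align}
r_k(s+1)&\le\lambda\,r_k(s)+2h\Gamma(s),\label{eq:r}\\
e(s+1)&\le(1-\mu h)\,e(s)+hC_0+hL\sqrt{Md}\,r(s).\label{eq:e}
\end{align}
\end{lemm}

The proof is in Appendix~\ref{app:step}.

\section{Convergence Analysis Under Strong Convexity}\label{sec:conv}
\subsection{Convergence in the $s$-time scale}
The second part of the theorem uses the boundedness hypothesis under which \citet{resist} state their results.

\begin{assum}\label{as:K}
A compact set $\cK$ contains all the models $\bw_j(t)$ and all the local minimizers $\bw_j^*$.
\end{assum}

\begin{theo}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:graph} hold, and let $J\ge M$.
\begin{itemize}
\item[(i)] If $0<\epsilon<\mu$ and $h\le\epsilon(1-\lambda)/(5L^2\sqrt{Md})$, then for all $S\ge0$,
\begin{equation}\label{eq:main}
\max\{e(S),r(S)\}\le\big(1-(\mu-\epsilon)h\big)^S\big(e(0)+r(0)\big)+\frac{C_0+\mu\Delta}{\mu-\epsilon}.
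\end{equation}
\item[(ii)] If Assumption~\ref{as:K} holds and $h\le2/(\mu+L)$, then for all $k$ and all $S\ge S_0\ge0$,
\begin{align}
r_k(S)&\le\lambda^Sr_k(0)+\frac{2hL\diam\cK}{1-\lambda},\label{eq:rK}\\
e(S)&\le(1-\mu h)^{S-S_0}e(S_0)+\frac{C_0}{\mu}+\frac{L\sqrt{Md}}{\mu}\sup_{s\ge S_0}r(s).\label{eq:eK}
\end{align}
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:main}. Part (i) is informative whenever $C_0<\infty$. This holds under Assumption~\ref{as:K}, and also when the differences $\nabla f_i-\nabla f_j$ are bounded. For identical local objectives we have $C_0=\Delta=0$, so convergence is exact with no boundedness hypothesis. A small $J$ has a cost: when $J$ is close to $M$, the gap $1-\lambda$, and with it the stepsize allowed in (i), can be exponentially small in $M$.

\subsection{Convergence in the $t$-time scale}
At an arbitrary time $t$, the error considered by \citet{resist} is
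\[
\Err(t):=\norm{\bW(t)-\bone\ow(t)^T}_F+\norm{\bone(\bw^*-\hw(t))^T}_F+\norm{\bW(t)-\bone\hw(t)^T}_F.
\]
Let $S=\lfloor t/J\rfloor$. By \eqref{eq:box}, each row of the first and third matrices has norm at most $\sqrt d\,r(S)$, and each row of the second has norm at most $e(S)+\sqrt d\,r(S)$. Therefore
\begin{equation}\label{eq:t}
\Err(t)\le\sqrt M\,\big(e(S)+3\sqrt d\,r(S)\big),
\end{equation}
and both parts of Theorem~\ref{thm:main} extend to every time $t$.

\subsection{Implications of Theorem~\ref{thm:main}: the original statements}
To confirm that nothing has been lost, we now write the bounds in the notation of \citet{resist}. Let $b\ge1$, let $\tau$ be the number of filtered graphs, and put
\begin{gather*}
\beta:=\frac{\alpha}{4b},\qquad a_3:=M^{3/2}(1-\beta^{\tau M})^{\lfloor(J-2)/(\tau M)\rfloor},\qquad a_1:=(\sqrt M+1)a_3,\\
a_2:=(\sqrt M+1)^2L,\qquad a_4:=L,\qquad P:=\sqrt{3d}\,(\sqrt M+1)M.
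\end{gather*}
Their two consensus errors are
\[
\xi_k^1(s):=\norm{[\bW(sJ)]_k-[\hw(sJ)]_k\bone},\qquad
\xi_k^5(s):=\norm{[\bW(sJ)]_k-[\ow(sJ)]_k\bone},
\]
and their $\xi^6_{\bw^*}(s)$ is our $e(s)$. The vector $\bg(s)\in\R^{2d+1}$ lists all of these errors. Their rate $\sigma$ is the spectral radius of the matrix $\bM=\bM(h,J)$ that maps $(p_1,q_1,\dots,p_d,q_d,z)$ to the vector with entries
\begin{gather*}
p_k'=a_1p_k+a_2h\Big(\sqrt M\sum_lp_l+Mz\Big),\qquad
q_k'=a_3q_k+a_4h\Big(\sqrt M\sum_lp_l+Mz\Big),\\
z'=(1-\mu h)z+hL\sqrt{Md}\sum_lp_l.
\end{gather*}
Finally, with $R:=\sqrt M(\sqrt M+1)\diam\cK+\Delta$, abbreviate
\begin{gather*}
X_k^1(x):=a_1^x\,\xi_k^1(0)+\frac{ha_2R}{1-a_1},\qquad
X_k^5(x):=a_3^x\,\xi_k^5(0)+\frac{ha_4R}{1-a_3},\qquad X^i:=\max_kX_k^i\quad(i=1,5),\\
X^6(x):=(1-\mu h)^{x-S_0}e(S_0)+\frac{C_0}{\mu}+\frac{L\sqrt{Md}}{\mu}X^1(S_0).
\end{gather*}

\begin{coro}[Theorems~5.5 and~5.8 of \citealp{resist}]\label{cor:orig}
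Let Assumptions~\ref{as:f}, \ref{as:graph}, and~\ref{as:K} hold, let $0<\epsilon<\mu$, and let
\begin{equation}\label{eq:J}
J>\frac{\tau M\log\big(2M^{3/2}(\sqrt M+1)\big)}{-\log(1-\beta^{\tau M})}+\tau M+2.
\end{equation}
For all sufficiently small $h$, we have $a_3<a_1<1-\mu h<\sigma\le1-(\mu-\epsilon)h$, and the following bounds hold for all $t\ge0$, with $S=\lfloor t/J\rfloor$.
\begin{itemize}
\item[(a)] With implied constants that depend only on $M$, $d$, and $\mu$,
\[
\norm{\bg(S)}\lesssim\sigma^S\norm{\bg(0)}+\frac{C_0+\Delta}{\mu-\epsilon},\qquad
\Err(t)\lesssim P\Big(\sigma^{t/J-1}\norm{\bg(0)}+\frac{h(C_0+\Delta)}{1-\sigma}\Big).
\]
\item[(b)] If $S>S_0\ge1$, then $\xi_k^1(S)\le X_k^1(S)$, $\xi_k^5(S)\le X_k^5(S)$, $e(S)\le X^6(S)$, and
\[
\Err(t)\le P\big(dX^1(t/J-1)+dX^5(t/J-1)+X^6(t/J-1)\big).
\]
\end{itemize}
\end{coro}

The proof is a comparison of constants and is given in Appendix~\ref{app:orig}. The unspecified constant $C_1$ of the original statements equals $1$ here. The original bound on $\bg(S)$ is written in a norm adapted to $\bM$, with a constant that may depend on that norm, so it follows from (a) by equivalence of norms. The asymptotic radii in their Corollary~5.6 and Theorem~5.8 follow by letting $t\to\infty$ and then $S_0\to\infty$.

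\section{Conclusion}\label{sec:concl}
The geometric convergence of RESIST follows from two scalar inequalities, one for the width of the box spanned by the local models and one for the error of a point in that box. The trimming rule enters only through Lemma~\ref{lem:mix}. Theorem~\ref{thm:main} therefore holds for any screening rule that keeps the models in their box and contracts each side by a factor $\lambda<1$ per block. The argument does not cover $2\le J<M$, and it does not decide whether the iterates stay bounded for arbitrary heterogeneous objectives. Neither is claimed by the original theorem.

\appendix

\section{Contraction of the Consensus Step: Proof of Lemma~\ref{lem:mix}}\label{app:mix}
(a) Only altered messages can lie outside the interval. Thus a node receives at most $b$ values above it and at most $b$ below it, and it discards all of these.

(b) If the interval is a point, (a) suffices. Otherwise, rescale it to $[0,1]$, since CWTM commutes with affine maps. Put $\delta_n:=\alpha^n/2$. After $n$ rounds, call a node \emph{low} if its value is less than $\delta_n$, and \emph{high} if its value is greater than $1-\delta_n$. No node is both.

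\emph{If node $j$ is not low, or has at least $2b+1$ in-neighbors that are not low, then it is not low one round later.} Indeed, by the proof of (a), its next value is the mean of at most $1/\alpha$ nonnegative numbers, so it suffices that one of them is at least $\delta_n$. In the first case, its own value is. In the second case, at least $b+1$ values that are at least $\delta_n$ arrive unaltered. Hence the $(b+1)$-st largest received value is at least $\delta_n$, and it survives because $|\cN_j|\ge2b+1$. By the symmetry $x\mapsto1-x$, the same statement holds with ``high'' in place of ``low.''

So the low set and the high set never gain a node. Moreover, in a round that starts with both nonempty, one of them loses a node. If not, each node in either set has at most $2b$ incoming edges from outside its own set, and some filtered graph omits all of these edges. No edge of that graph enters either set from outside, so its source node belongs to both, which is impossible.

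The two sets start with at most $M$ nodes in total. If both were nonempty after $M-1$ rounds, they would have lost at least $M-1$ nodes and still hold two. Hence one of them is empty, and all values lie in $[\delta_{M-1},1]$ or all lie in $[0,1-\delta_{M-1}]$. \qed

\section{The One-Step Inequalities: Proof of Lemma~\ref{lem:step}}\label{app:step}
By Lemma~\ref{lem:mix}, the CWTM rounds of block $s$ leave the $k$-th coordinates in an interval of length at most $\lambda r_k(s)$. The gradient step moves each of them by at most $h\Gamma(s)$. This proves \eqref{eq:r}.

For \eqref{eq:e}, put $\bx:=\hw(sJ)$ and $c_{kj}:=[\bc_k(s+1)]_j$. Average the $k$-th coordinate of \eqref{eq:grad} with the weights $c_{kj}$ and apply \eqref{eq:compat}. This gives
\[
\hw(sJ+J)=\bx-h\nabla f(\bx)+h\bu+h\bv,
\]
where
\[
[\bu]_k:=\nabla_kf(\bx)-\sum_jc_{kj}\nabla_kf_j(\bx),\qquad
[\bv]_k:=\sum_jc_{kj}\big(\nabla_kf_j(\bx)-\nabla_kf_j(\by_j(s))\big).
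\]
By definition, $\norm{\bu}\le\sum_k|[\bu]_k|\le C_0$. By Jensen's inequality, $c_{kj}\le1$, and \eqref{eq:box},
\[
\norm{\bv}^2\le\sum_j\norm{\nabla f_j(\bx)-\nabla f_j(\by_j(s))}^2\le ML^2d\,r(s)^2.
\]
It remains to recall why a gradient step contracts. A $\mu$-strongly convex function $f$ with $L$-Lipschitz gradient and minimizer $\bw^*$ satisfies
\[
(\mu+L)\langle\nabla f(\bx),\bx-\bw^*\rangle\ge\mu L\norm{\bx-\bw^*}^2+\norm{\nabla f(\bx)}^2
\]
\citep[Theorem~2.1.12]{nesterov}. Strong convexity also gives $\norm{\nabla f(\bx)}\ge\mu e(s)$. Since $h\le2/(\mu+L)$,
\[
\norm{\bx-h\nabla f(\bx)-\bw^*}^2\le\Big(1-\frac{2h\mu L}{\mu+L}\Big)e(s)^2-h\Big(\frac2{\mu+L}-h\Big)\norm{\nabla f(\bx)}^2\le(1-\mu h)^2e(s)^2.
\]
The triangle inequality now yields \eqref{eq:e}. \qed

\section{Proofs for Convergence Under Strong Convexity}\label{app:conv}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
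(i) Assume $C_0<\infty$, as otherwise there is nothing to prove. Put $\rho:=1-(\mu-\epsilon)h$ and $\eta:=hL^2\sqrt{Md}/\epsilon$. The stepsize condition reads $5\eta\le1-\lambda$, and $\epsilon<\mu\le L$ gives $h\mu\le hL\le hL\sqrt d\le\eta$. Hence $h\le1/L$, so Lemma~\ref{lem:step} applies, and $\lambda+4\eta\le1-\eta\le\rho$.

By \eqref{eq:box}, $\Gamma(s)\le L\max_j\norm{\by_j(s)-\bw_j^*}\le L(\sqrt d\,r(s)+e(s)+\Delta)$. Thus \eqref{eq:r} gives
\begin{equation}\label{eq:r2}
r(s+1)\le(\lambda+2\eta)\,r(s)+2hL\,(e(s)+\Delta).
\end{equation}
Multiply \eqref{eq:r2} by $\kappa:=\epsilon/(2L)$ and add it to \eqref{eq:e}. Since $2hL\kappa=h\epsilon$ and $hL\sqrt{Md}=2\eta\kappa$, the sum $V:=e+\kappa r$ satisfies
\[
V(s+1)\le\rho\,e(s)+(\lambda+4\eta)\kappa\,r(s)+h(C_0+\epsilon\Delta)\le\rho V(s)+h(C_0+\epsilon\Delta).
\]
Hence $e(s)\le V(s)\le\rho^sV(0)+(C_0+\epsilon\Delta)/(\mu-\epsilon)$. Let $U(S)$ denote the right side of \eqref{eq:main}. As $\kappa\le1$, we have shown that $e(s)+\Delta\le U(s)$ for all $s$. Finally, $r(0)\le U(0)$, and if $r(s)\le U(s)$, then \eqref{eq:r2} gives $r(s+1)\le(\lambda+4\eta)U(s)\le\rho U(s)\le U(s+1)$.

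(ii) Here $\Gamma(s)\le L\diam\cK$. Iterating \eqref{eq:r} from $0$ and \eqref{eq:e} from $S_0$, and summing the geometric series, gives \eqref{eq:rK} and \eqref{eq:eK}. \qed

\subsection{Proof of Corollary~\ref{cor:orig}}\label{app:orig}
Condition \eqref{eq:J} gives $J\ge M$ and $a_1<1/2$. Also, $\beta^{\tau M}\le(\alpha/4)^M\le\alpha^{M-1}/2$ and $\frac{J-2}{\tau M}\le\frac{J-1}{M-1}$. As $M\ge2$, it follows that
\begin{equation}\label{eq:dict1}
2\sqrt M\,\lambda\le M^{3/2}\lambda\le a_3<a_1<\tfrac12,\qquad P\ge4\sqrt{Md}.
\end{equation}
Each of $\xi_k^1(s)$ and $\xi_k^5(s)$ is the distance from $[\bW(sJ)]_k$ to a constant vector whose value lies in the $k$-th side of $\cB(s)$. Therefore
\begin{equation}\label{eq:dict2}
\tfrac12r_k(s)\le\xi_k^i(s)\le\sqrt M\,r_k(s)\qquad(i=1,5).
\end{equation}

\emph{Part (b).} For $s\ge1$ and $i=1,5$, combining \eqref{eq:rK}, \eqref{eq:dict1}, and \eqref{eq:dict2} gives
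\[
\xi_k^i(s)\le\sqrt M\,r_k(s)\le a_3^s\,\xi_k^i(0)+\frac{2\sqrt M\,hL\diam\cK}{1-a_3}\le X_k^i(s).
\]
In particular, $r(s)\le X^1(s)\le X^1(S_0)$ for $s\ge S_0$, so \eqref{eq:eK} gives $e(S)\le X^6(S)$. By \eqref{eq:t}, $\Err(t)\le P(X^1(S)+X^6(S))$. The functions $X^i$ are nonincreasing and $S>t/J-1$, so (b) follows.

\emph{The rate $\sigma$.} Put $\epsilon_h:=10L^2\sqrt{Md}\,h$ and $\rho:=1-(\mu-\epsilon_h)h$. Take $h$ so small that $\epsilon_h<\mu$ and $\mu h<1/2$. Then $\bM$ is nonnegative and $a_1<1-\mu h<\rho<1$. We claim that $\rho\le\sigma\le1-(\mu-\epsilon)h$ for small $h$. For a nonnegative matrix, $\bM\bv\ge\theta\bv$ with $\mathbf 0\ne\bv\ge\mathbf 0$ implies $\sigma\ge\theta$, and $\bM\bv\le\theta\bv$ with $\bv>\mathbf 0$ implies $\sigma\le\theta$ \citep[Ch.~8]{horn}. So two test vectors suffice.
\begin{itemize}
\item Take $p_1=a_2Mh$, $z=1$, and all other entries zero. Then $p_1'\ge p_1$, and $z'\ge\rho$ because $M(\sqrt M+1)^2\ge10$. Thus $\sigma\ge\rho$.
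\item Take $z=1$ and all other entries equal to $\nu:=\epsilon/(dL\sqrt{Md})$. Then $z'=1-(\mu-\epsilon)h$, and $p_k',q_k'\le\nu/2+O(h)\le(1-(\mu-\epsilon)h)\nu$ for small $h$. Thus $\sigma\le1-(\mu-\epsilon)h$.
\end{itemize}

\emph{Part (a).} Since $\lambda\le1/2$, Theorem~\ref{thm:main}(i) applies with $\epsilon_h$ in place of $\epsilon$. As $\rho\le\sigma$ and $1/(\mu-\epsilon_h)=h/(1-\rho)$, it gives
\[
\max\{e(S),r(S)\}\le\sigma^S\big(e(0)+r(0)\big)+\frac{h(C_0+\mu\Delta)}{1-\sigma}.
\]
By \eqref{eq:dict2}, $e(0)+r(0)\le3\norm{\bg(0)}$ and $\norm{\bg(S)}\le\sqrt{2Md+1}\,\max\{e(S),r(S)\}$. By \eqref{eq:t} and \eqref{eq:dict1}, $\Err(t)\le P\max\{e(S),r(S)\}$. Both bounds in (a) follow, since $h/(1-\sigma)\le1/(\mu-\epsilon)$ and $\sigma^S\le\sigma^{t/J-1}$. \qed

\end{document}
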